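# M-Estimation with Estimated Weights for Unimodal Elliptical Data That Are Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract**

M-estimators for the location and shape of incomplete data are usually justified by assuming that the data are missing completely at random. We replace this assumption by missingness at random, without specifying the density generator or the missingness mechanism. The data are elliptical of fixed dimension, with a nonincreasing generator, finite Fisher information, and a moment of some positive order. The mechanism may be non-monotone and discontinuous, but the fractions of complete cases on the contour ellipsoids must be bounded away from zero. We construct a root-$n$ consistent and asymptotically normal estimator for independent data, and for geometrically strong mixing data whose score has a moment of order above two. For independent data, it attains the semiparametric efficiency bound. We also show that no fixed score function can identify the shape in this model under the usual scaling conditions.

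**Keywords:** Dependent data; Elliptical distribution; M-estimation; Missing at random; Semiparametric efficiency; Shape.

## 1. Motivation

Whether a measurement is recorded often depends on other measurements of the same individual. For instance, a second medical test may be ordered only if the first one is conspicuous. Such data can be missing at random (MAR) in the sense of Rubin (1976), but they are not missing completely at random (MCAR). If they are also heavy tailed and serially dependent, one would like to estimate location and shape without committing to a parametric family.

Frahm, Nordhausen and Oja (2018), henceforth FNO, offer two routes. Their Theorem 1 gives asymptotic normality under MAR, and efficiency for independent data, if the parametric family is known. Their Theorem 2 dispenses with the family but requires MCAR. Their simulations show that the power M-estimators, which extend those of Frahm and Jaekel (2010), are biased under MAR.

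Other contributions face similar restrictions. Little (1988) specifies the generator, and Danilov et al. (2012) prove consistency under MCAR. Sun and Tchetgen Tchetgen (2018) use a parametric model for the mechanism. Chérief-Abdellatif and Näf (2025) bound the error caused by departures from MCAR. Guillot et al. (2026) obtain an asymptotically normal geometric median, which recovers the center under a symmetry condition that MAR can destroy. For general non-monotone MAR, Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) estimate the density at nonparametric rates. Semiparametrically efficient estimation in elliptical models is well understood for complete data (Bickel, 1982, Hallin et al., 2006). We know of no corresponding result under MAR.

This work combines the conclusions of the two theorems of FNO for the location and shape of unimodal elliptical data. Under the conditions of Section 2, we obtain asymptotic normality under MAR with an unknown generator, and efficiency for independent data. We do not assume a Taylor expansion or a nonsingular derivative of the estimating equation; both are proved. The main observation is that MAR itself creates smoothness. However irregular the probability of a complete case may be, its average over an ellipsoid is Hölder continuous in the radius.

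Several tools are borrowed. Self-consistency goes back to Efron (1967). For known location and shape, our radial problem is a variant of multiplicative censoring (Vardi and Zhang, 1992). The preliminary estimator uses bounded tests in the manner of Baraud et al. (2017). Estimating an efficient score by projection is a standard device (Newey, 1990, Bickel et al., 1993).

Our results are pointwise and asymptotic. The estimator involves exhaustive searches, and we make no claim about its computational cost or its behavior under contamination. Theorem 2 of FNO remains more general in that it is not confined to elliptical models.

## 2. Notation and Definitions

Let $(X_i,R_i)$ be a strictly stationary sequence. Here $X_i\in\mathbb R^m$ with fixed $m\ge2$, and $R_i$ is the nonempty set of observed components. We observe $Z_i=(R_i,X_{R_i})$ for $i\le n$. The law of $Z_1$ is $P$ and the empirical law is $P_n$. We write $PF=\int F\,dP$ and $\|F\|_P^2=P|F|^2$.

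The shape matrix is normalized by $\det\Omega=1$, and $\theta=(\mu,\log\Omega)$ is identified with a point of $\mathbb R^p$. Define $S_\theta(x)\in\mathbb R$ and the unit vector $U_\theta(x)$ by
$$\Omega^{-1/2}(x-\mu)=e^{S_\theta(x)}U_\theta(x).$$
For $z=(r,x_r)$, define $T_\theta(z)$ and $U_\theta(z)$ in the same way from $\Omega_r^{-1/2}(x_r-\mu_r)$.

Let $f_{\theta,q}$ be the density of $\mu+e^S\Omega^{1/2}U$, where $S$ has density $q$ and $U$ is independent of $S$ and uniform on the unit sphere. The law of $S$ is denoted by $Q$, and $V=e^S$ is the generating variate. The generator satisfies $g(e^{2s})\propto e^{-ms}q(s)$. We call $q$ *unimodal* if $g$ is nonincreasing. The true density is $f_0=f_{\theta_0,q_0}$, and we put $\varphi=m-q_0'/q_0$, with $\varphi=0$ where $q_0=0$.

**GEN:** The density $q_0$ is unimodal and locally absolutely continuous, $\mathrm E\{\varphi(S)^2(1+V^{-1})^2\}<\infty$, and $\mathrm E V^{\delta_0}<\infty$ for some $\delta_0>0$.

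**MAR:** We have $\Pr(R_i=r\mid X_i=x)=\pi_r(x_r)$, with measurable $\pi_r\ge0$ such that $\sum_r\pi_r(x_r)=1$ for all $x$.

Write $\pi=\pi_{\{1,\dots,m\}}$ and $\bar\pi_\theta(s)=\mathrm E\,\pi(\mu+e^s\Omega^{1/2}U)$.

**POS:** There is a $c_0\in(0,1)$ with $\bar\pi_{\theta_0}(s)\ge c_0$ for all $s$.

**DEP:** Either the pairs $(X_i,R_i)$ are independent, or their strong mixing coefficients decay geometrically and $\mathrm E\{\varphi(S)(1+V^{-1})\}^{2+\delta_0}<\infty$ for some $\delta_0>0$.

All moment conditions hold for the normal, $t$, and power-exponential distributions, including the Cauchy distribution. POS allows $\pi$ to vanish on large sets. In the MAR design of FNO, the first component is missing whenever the second is below its center, and so $\bar\pi_{\theta_0}\equiv\frac12$.

For a density $f$, let $\bar f(z)$ be its marginal density at $x_r$. The law $P_f$ of $Z$ then has density $\bar f$ with respect to the unknown measure $\nu(r,dx_r)=\pi_r(x_r)\,dx_r$. Under MAR,
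$$A_fh(z)=\mathrm E_f\{h(X)\mid Z=z\}=\overline{hf}(z)\big/\bar f(z),$$
which does not involve the mechanism. We set $A_fh=h$ for complete cases, and $0/0=0$ otherwise. A function $b$ on $\mathbb R$ is identified with $b(S_\theta)$ when $\theta$ is clear from the context.

We use the Hellinger distance $D_H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ and the interval distance
$$D_I(Q,Q')=\sup_{I\text{ interval}}\big|Q(I)^{1/2}-Q'(I)^{1/2}\big|.$$

## 3. Theory of M-Estimation under MAR

### 3.1. Fixed Score Functions

FNO fix the scale of the scatter matrix $\Sigma$ by a condition $\mathrm E\{w(V^2)V^2\}=m$, where $V^2=(X-\mu)^\top\Sigma^{-1}(X-\mu)$. Put $c(\sigma)=\mathrm E\{w(\sigma^2\chi_m^2)\,\sigma^2\chi_m^2\}-m$. This function vanishes for Tyler's weight, and it is strictly increasing for the other power weights. The following proposition shows that no better choice of a fixed score can remove the bias under MAR. All proofs are in the appendix.

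**Proposition 1.** *Suppose that $c\equiv0$, or that $c$ is strictly increasing with $c(\sigma_0)=0$ for some $\sigma_0$. Fix $(\mu,\Sigma)$. Let $\psi(Z)$ be integrable with mean zero whenever*

- *$X$ is a mixture of at most two laws $N_m(\mu,\sigma^2\Sigma)$ that satisfies the scaling condition, and*
- *only the last component can be missing, with an arbitrary probability of at most $\frac12$ that depends on the other components.*

*Then, for all these mechanisms, $\psi(Z)$ also has mean zero under certain normal laws whose shapes differ from that of $\Sigma$ and are arbitrarily close to it.*

### 3.2. The Efficient Score

Write $-\partial S_\theta/\partial\theta=\omega_\theta(S_\theta,U_\theta)$. The location part of $\omega_\theta(s,U)$ is $e^{-s}\Omega^{-1/2}U$. Its shape components are
$$\tfrac12U^\top\Omega^{-1/2}(\partial\Omega/\partial\theta_j)\Omega^{-1/2}U,$$
where the matrices have trace zero. The complete-data score is $\ell=\varphi(S)\,\omega_{\theta_0}(S,U)$.

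Let $A=A_{f_0}$ and $Bh(s)=\mathrm E\{Ah(Z)\mid S=s\}$. Let $B_0$ be the restriction of $B$ to $L^2(Q_0)$. Define
$$\psi^*=A\big(\ell-B_0^{-1}B\ell\big),\qquad \mathcal H=P\psi^*\psi^{*\top}.$$

**Proposition 2.** *Under GEN, MAR, and POS, the operator $B_0$ is invertible, $P\psi^*=0$, and $\mathcal H=P[\psi^*(A\ell)^\top]$ is positive definite. For independent data, $\psi^*$ is the efficient score for $\theta$ in the elliptical model with unspecified generator, whether the mechanism is known or unknown.*

Here $A\ell$ is the ML-score of FNO. The second term in $\psi^*$ accounts for the unknown generator, and it vanishes if no data are missing.

## 4. Estimation of Location and Shape

We use the deterministic tuning constants
$$L=(\log n)^2,\qquad M=2^{\lceil\sqrt{\log n}\rceil},\qquad \Delta=2^{-\lceil\frac7{20}\log_2n\rceil},\qquad j_n=\lceil\log\log n\rceil,$$
and the grid $\Theta_n=\{\theta\in n^{-1}\mathbb Z^p:|\theta|\le n\}$. Ties are broken by a fixed rule.

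### 4.1. Preliminary Estimators

Let $\mathcal Q_n$ consist of the positive unimodal densities $q$ with $Q((L,\infty))\le1/n$ and $Q((-\infty,s])\le L^2e^{2s}$ for all $s\ge-L$. Choose a countable dense subset $\mathcal Q_n'$ and a minimal $n^{-1/3}$-net $\mathcal Q_n''$ of $\mathcal Q_n$, both with respect to $D_H$.

Among the densities $f_{\theta,q}$ with $(\theta,q)\in\Theta_n\times\mathcal Q_n''$, choose the density $f$ that minimizes
$$\max_{f'}P_n\frac{\bar f'-\bar f}{\bar f'+\bar f},$$
where $f'$ ranges over the same set. Its parameter is denoted by $\tilde\theta$.

For $\theta\in\Theta_n$, let $\hat q_\theta\in\mathcal Q_n'$ minimize, up to $1/n$, the self-consistency defect
$$D_n(\theta,q)=\sup_{I\text{ interval}}\big|(P_nA_{f_{\theta,q}}1_I)^{1/2}-Q(I)^{1/2}\big|.$$
Put $\tilde q=\hat q_{\tilde\theta}$ and $\hat A_\theta=A_{f_{\theta,\hat q_\theta}}$.

**Proposition 3.** *Assume GEN, MAR, POS, and DEP. For some constant $C$, the following holds with probability tending to one. We have $|\tilde\theta-\theta_0|\le(\log n)^Cn^{-1/3}$. Moreover, for all $\theta\in\Theta_n$ with $|\theta-\theta_0|\le2n^{-3/10}$ and with $\varepsilon=n^{-1/2}+|\theta-\theta_0|$,*
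$$D_n(\theta,\hat q_\theta)+D_I(\hat Q_\theta,Q_0)\le(\log n)^C\varepsilon,\qquad D_H(\hat q_\theta,q_0)\le(\log n)^C\varepsilon^{2/3}.$$

### 4.2. The Estimating Equation

The intervals $(j\Delta,(j+1)\Delta]$, $j\in\mathbb Z$, are called *cells*. The *bulk* $\mathcal B$ is the union of the cells that lie between $-\log M$ and the upper $1/M$-quantile of $\tilde Q$. A *step function* is constant on each cell and zero outside $\mathcal B$.

Divide $(-j_n,j_n]$ into intervals $J=(t_J,t_J']$ of length $2^{-j_n}$. We estimate the complete-data score by
$$\hat h_\theta=\sum_J\hat\varphi_J\,1_{J\cap\mathcal B}(S_\theta)\,\omega_\theta(t_J,U_\theta),\qquad \hat\varphi_J=\frac{m\tilde Q(J)-\tilde q(t_J')+\tilde q(t_J)}{\tilde Q(J)+1/\log n}.$$
Let $\hat b_\theta$ be the $\mathbb R^p$-valued step function that minimizes $P_n|\hat A_\theta(\hat h_\theta-b)|^2$. Put
$$\hat\psi_\theta=\hat A_\theta(\hat h_\theta-\hat b_\theta),\qquad \Psi_n(\theta)=P_n\hat\psi_\theta-\int(\hat h_\theta-\hat b_\theta)\,f_{\theta,\hat q_\theta}.$$
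The estimator $\hat\theta$ minimizes $|\Psi_n(\theta)|$ over all $\theta\in\Theta_n$ with $|\theta-\tilde\theta|\le n^{-3/10}$. No step uses $\pi_r$, $c_0$, $\delta_0$, or the mixing rate.

## 5. Asymptotic Distribution

**Theorem 1.** *Under GEN, MAR, POS, and DEP,*
$$n^{1/2}(\hat\theta-\theta_0)=\mathcal H^{-1}n^{-1/2}\sum_{i=1}^n\psi^*(Z_i)+o_p(1)\longrightarrow N_p\big(0,\mathcal H^{-1}\mathcal F\mathcal H^{-1}\big),$$
*where $\mathcal F=\sum_{k\in\mathbb Z}\mathrm{Cov}(\psi^*(Z_0),\psi^*(Z_k))$. Moreover, $P_n\hat\psi_{\hat\theta}\hat\psi_{\hat\theta}^\top\to\mathcal H$ in probability.*

*If the data are independent, the asymptotic covariance matrix is $\mathcal H^{-1}$. In this case $\hat\theta$ is regular and efficient in the elliptical model with unspecified generator, even among estimators that know the mechanism.*

The delta method gives the limit law for every smooth normalization of the shape matrix. If the true generator has a continuous negative derivative, the efficiency bound is the same within the unimodal model. Indeed, small smooth perturbations of $q_0$ with compact support then preserve unimodality.

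## A. Proofs

### A.1. Proof of Proposition 1

After rescaling, assume $\sigma_0=1$. Write $x=(x',x_m)$. Let $\psi_1(x)$ and $\psi_2(x')$ be the values of $\psi$ on the two patterns. Let $f_\sigma$ be the density of $N_m(\mu,\sigma^2\Sigma)$, and put
$$J_\sigma(x')=\int(\psi_1-\psi_2)f_\sigma\,dx_m.$$
Varying the mechanism shows that, for each admissible mixture, $\psi_1$ has mean zero and the corresponding mixture of the $J_\sigma$ vanishes a.e. Thus $J_1=0$. If $c\equiv0$, all $J_\sigma$ vanish.

Otherwise, we obtain $J_\sigma/c(\sigma)=J_{\sigma'}/c(\sigma')$ a.e. for $\sigma<1<\sigma'$. For $x'\ne\mu'$, we have $\sup_{x_m}f_\sigma/f_1\to0$ as $\sigma\to0$, so that $J_\sigma(x')\to0$. Since $c(\sigma)$ stays away from zero as $\sigma\to0$, we get $J_{\sigma'}=0$. Hence, again, all $J_\sigma$ vanish.

Now combine the law of $X'$ under $f_1$ with the conditional law of $X_m$ under $f_\sigma$, where $\sigma<1$. This is a normal law with a different shape, and its density is at most $f_1/\sigma$. It satisfies $\mathrm E(\psi_1\mid X')=\psi_2$ and $\mathrm E\psi_2=0$. Thus $\mathrm E\psi(Z)=0$ for every mechanism considered. Finally, let $\sigma\uparrow1$. ∎

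### A.2. Proof of Proposition 2

We have $\langle B_0b,b'\rangle=P[Ab\,Ab']$. Hence $B_0$ is self-adjoint. Conditional expectation is a contraction, and the complete cases contribute $\int\bar\pi_{\theta_0}b^2q_0$ to $P(Ab)^2$. Therefore $c_0\le B_0\le1$.

By construction, $\psi^*$ is the residual of $A\ell$ after projection onto the closed space $\{Ab:b\in L^2(Q_0)\}$. This space consists of the constants and the scores for the generator. A score for the mechanism has conditional mean zero given $X$, so it is orthogonal to every $Ah$. It remains to prove that $\mathcal H>0$. We use the following fact.

**(N)** *For $e\neq0$, it is impossible that $e^\top\ell$ is a.e. a function of $S$ on $\{\pi f_0>0\}$.*

Indeed, $e^\top\omega_{\theta_0}(s,\cdot)$ is a nonconstant polynomial on the sphere, so it is not constant on any set of positive measure. By POS, a violation of (N) would force $\varphi=0$ $Q_0$-a.e., whereas $\mathrm E\varphi(S)=m$.

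If $e^\top\mathcal He=0$, then $e^\top\psi^*$ vanishes on the complete cases, which contradicts (N). ∎

### A.3. Auxiliary Results

Constants $C$ depend only on the law of the process and may change between occurrences. We write
$$a\lesssim b\ \text{ if }\ a\le C(\log n)^Cb,\qquad a\preceq b\ \text{ if }\ a\le CM^Cb.$$
For all $C,\delta>0$, we have $(\log n)^C=o(M^\delta)$ and $M^C=o(n^\delta)$. Random bounds hold on an event whose probability tends to one, simultaneously for all indices involved. The norm $\|a\|_V$ is the supremum of $|a|$ plus the total variation of $a$.

For unimodal $q$, integrating $q(t)\ge q(s)e^{m(t-s)}$ over $t<s$ gives $q\le m$. The upward variation of $\sqrt q$ on $[-L,L]$ is at most $CL$. Hence $\|\sqrt q\|_V\lesssim1$ on this interval.

By GEN, $(\sqrt{q_0})'\in L^2$, so $q_0$ is Hölder continuous of order $\frac12$. Further, $(1+|x|)\nabla\sqrt{f_0}\in L^2$. This gives the usual differentiability in quadratic mean of $\theta\mapsto f_{\theta,q_0}$, with score $\ell$. In particular, $D_H(f_{\theta,q_0},f_0)\le C|\theta-\theta_0|$ near $\theta_0$.

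Applying the Cauchy–Schwarz inequality to the radial derivative of $\sqrt{f_0}$ gives $q_0(s)\le C(1+|s|)e^{2s}$ for $s\le0$. Also $Q_0((s,\infty))\le Ce^{-\delta_0s}$. Mixing $f_0$ with a normal density with weight $n^{-2}$ therefore shows that $\mathcal Q_n'$ contains some $q^*$ with $D_H(q^*,q_0)\le C/n$.

For $D=D_H(f,f')$, we have
$$\int|F|\,|\bar f'-\bar f|\,d\nu\le2D\|F\|_{P_f}+D^2\|F\|_\infty,\qquad \big|\|F\|_{P_f}-\|F\|_{P_{f'}}\big|\le D\|F\|_\infty,\tag{1}$$
$$\|A_{f'}h-A_fh\|_{P_f}\le4D\|h\|_\infty,\qquad P_f|A_{f'}h-A_fh|\le CD\big(\|h\|_{L^2(f)}+D\|h\|_\infty\big).\tag{2}$$
The bounds (1) hold because passing from $X$ to $Z$ contracts $D_H$. For (2), use the identity
$$\bar f\,(A_{f'}h-A_fh)=\overline{h(f'-f)}-A_{f'}h\,(\bar f'-\bar f).$$
Together with its counterpart for $\bar f'$, it bounds $\max(\bar f,\bar f')|A_{f'}h-A_fh|$ by $2\|h\|_\infty\overline{|f'-f|}$. The Cauchy–Schwarz inequality then gives the first bound. Integrating the identity and using (1) gives the second.

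Let $P_{\theta,s}$ be the law of $Z$ when $X=\mu+e^s\Omega^{1/2}U$. For a polynomial $u$ of degree at most two, put
$$m^u_\theta(s)=\mathrm E\{u(U)\,\pi(\mu+e^s\Omega^{1/2}U)\},\qquad \Gamma_\theta F(s)=\int_{\{|r|<m\}}F\,dP_{\theta,s}.$$
Thus $m_\theta^1=\bar\pi_\theta$. For a pattern with $d=|r|<m$, write $\kappa=(m-d)/2$.

**Lemma 1.** *For $\theta,\theta'$ near $\theta_0$ and $\lambda=|s-s'|+(1+e^{-s})|\theta-\theta'|$,*
$$|\Gamma_\theta F(s)-\Gamma_{\theta'}F(s')|\le C\|F\|_\infty\lambda^{1/2},\qquad |m^u_\theta(s)-m^u_{\theta'}(s')|\le C_u\lambda^{1/2}.$$

*Proof.* Under the uniform law on the ellipsoid, $y=e^{-s}\Omega_r^{-1/2}(X_r-\mu_r)$ has density proportional to $(1-|y|^2)_+^{\kappa-1}$. Given $y$, the orthogonal part of $U$ is uniform on a sphere. Hence $\mathrm E\{u(U)\mid y\}$ is a polynomial of degree at most two in $y$, with coefficients that are smooth in $\theta$.

We may assume that $\lambda$ is small. Changing $(\theta,s)$ to $(\theta',s')$ transforms $y$ by an affine map within $O(\lambda)$ of the identity. A boundary layer of width $C\lambda$ has mass $O(\lambda^{1/2})$. Outside this layer, the density changes by at most $C\lambda(1-|y|)^{-3/2}$, whose integral is $O(\lambda^{1/2})$.

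Thus each incomplete marginal, with or without the factor $u$, changes by $O(\lambda^{1/2})$ in total variation. This proves the first bound. The second follows from $\pi(x)=1-\sum_{|r|<m}\pi_r(x_r)$. ∎

**Lemma 2.** *Let $f=f_{\theta,q}$ with $q$ unimodal. On each pattern, $A_fa$ is a function of $T_\theta$ with $\|A_fa\|_V\le C\|a\|_V$. For a polynomial $u$ of degree at most two, $A_f\{a(S)u(U)\}$ is a sum of terms*
$$(\text{monomial of degree at most two in }U_\theta(z))\times e^{jT}A_f\{ae^{-jS}\},\qquad j=0,1,2,$$
*with bounded coefficients. If $a$ is supported in $|s|\le C\log M$, the second factors have $V$-norm $\preceq\|a\|_V$.*

*Proof.* Complete cases are immediate. Otherwise, given $e^{2T}=\xi<b$, the odds of $V^2>b$ are
$$\int_b^\infty(v-\xi)^{\kappa-1}g(v)\,dv\Big/\int_\xi^b(v-\xi)^{\kappa-1}g(v)\,dv.$$
If $\kappa\ge1$, divide both integrals by $(b-\xi)^{\kappa-1}$. The numerator is then nondecreasing in $\xi$ and the denominator is nonincreasing. If $\kappa=\frac12$, this holds without the division, because the denominator equals $\int_0^{b-\xi}v^{-1/2}g(\xi+v)\,dv$.

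Hence $A_f1_{(s,\infty)}$ is nondecreasing up to the end of the support and zero afterwards. Integration with respect to $da(s)$ proves the first claim. The representation follows from the polynomial form of $\mathrm E\{u(U)\mid y\}$, with $y=e^{T-S}U_\theta(z)$. The last claim follows from the first, since $T\le S$. ∎

**Lemma 3.** *(a) For a deterministic family of at most $e^\lambda$ bounded functions, $\lambda\ge1$,*
$$|(P_n-P)F|\lesssim(\lambda/n)^{1/2}\|F\|_P+(\lambda/n)\|F\|_\infty.$$
*(b) For all $\theta\in\Theta_n$, all patterns $r$, all monomials $u$ of degree at most four, and all $F$ of bounded variation,*
$$\big|(P_n-P)[1_{R=r}\,u(U_\theta)F(T_\theta)]\big|\lesssim\big(\|F\|_V\,P[1_{R=r}|F(T_\theta)|]/n\big)^{1/2}+\|F\|_V/n.$$

*Proof.* We use Theorem 2 of Merlevède et al. (2009). For centered variables $Y_i$ that are bounded by $b$ and geometrically strong mixing, it states that
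$$\Pr\Big(\Big|\sum_{i\le n}Y_i\Big|\ge x\Big)\le\exp\Big(-\frac{cx^2}{nv^2+b^2+xb\log^2n}\Big),$$
where $v^2=\sup_i\{\mathrm{Var}\,Y_i+2\sum_{j>i}|\mathrm{Cov}(Y_i,Y_j)|\}$ and $c>0$ depends only on the mixing rate. Splitting the covariances at lag $C\log n$ gives $v^2\le C\|F\|_P^2\log n+\|F\|_\infty^2/n$. A union bound proves (a).

For each $(\theta,r)$, divide the line into at most $n$ intervals of mass at most $1/n$ under $P(R=r,T_\theta\in\cdot)$. Part (a) and bracketing prove (b) for indicators of intervals. For $F\ge0$, the set $\{F>y\}$ is a union of $N(y)$ intervals, with $\int N(y)\,dy\le\|F\|_V$. Sum over these intervals and integrate over $y$, using the Cauchy–Schwarz inequality each time. For general $F$, treat the positive and negative parts separately. ∎

For $d<m$, the difference $S-T$ is independent of $S$ and has density
$$k_d(x)\propto e^{-dx}(1-e^{-2x})^{\kappa-1},\qquad x>0.$$
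Put $K_d\eta(t)=\int k_d(s-t)\eta(s)\,ds$, and let $K_d^*$ be the adjoint.

**Lemma 4.** *Let $n^{-1/2}\le\varepsilon\le1$. Let $q,q'$ be sub-probability densities with $D_I(Q,Q')\lesssim\varepsilon$ and $Q([-L,L]^c)\lesssim\varepsilon^2$. Let $\eta=a(q'-q)$, where the supremum norm and the Hölder-$\frac12$ constant of $a$ are at most $C$. Then, for all intervals $I$ and bounded $F$,*
$$\Big|\int_I\eta\Big|\lesssim\varepsilon Q(I)^{1/2}+\varepsilon^2,\qquad \Big|\int FK_d\eta\Big|\lesssim\varepsilon\Big(\int F^2K_dq\Big)^{1/2}+\varepsilon^2\|F\|_\infty.$$

*Proof.* Put $w=q+q'$ and assume $|F|\le1$. At a cost $\lesssim\varepsilon^2$, we may restrict $q$ and $q'$ to $[-L,L]$. We have $|Q'(I)-Q(I)|\lesssim\varepsilon W(I)^{1/2}$ and $W(I)\lesssim Q(I)+\varepsilon^2$.

Approximate $a$ on successive dyadic partitions of $I\subset[-L,L]$. The increment at level $j$ is $\lesssim2^{-j/2}$ on each of $2^j$ intervals, and so it contributes $\lesssim\varepsilon W(I)^{1/2}$. After $O(\log n)$ levels, the remainder is at most $n^{-1/2}W(I)$. Thus
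$$\Big|\int_I\eta\Big|\lesssim\varepsilon W(I)^{1/2},\tag{3}$$
which gives the first claim.

Let $k$ be the restriction of $k_d$ to $[n^{-2},\log n]$. The discarded mass is $O(1/n)$. The positive values of $k$ lie in $[n^{-C},n^C]$, and its upper level sets are intervals. Integrate (3) over the levels $y$, and apply the Cauchy–Schwarz inequality with weight $1/y$ for $y\ge n^{-C}$. This gives
$$\Big|\int k(s-t)\eta(s)\,ds\Big|^2\lesssim\varepsilon^2\int k(s-t)^2w(s)\,ds.$$
Only $t\in[-2L,L]$ matters. We claim that
$$\int_{-2L}^L\frac{\int k(s-t)^2w(s)\,ds}{K_dw(t)+1/n}\,dt\lesssim1.$$
If $\kappa\ge1$, or for the part $s-t\ge\frac12$, this follows from $k^2\le Ck_d$.

For $\kappa=\frac12$ and $0<s-t<\frac12$, we have $K_dw(t)\ge W([s,s+\frac12])/C$. On each interval of length $\frac12$, the integral of $w(s)/\{W([s,s+\frac12])+1/n\}$ is at most $\log(1+2n)$. Since $\int k^2\le C\log n$, the claim follows.

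The Cauchy–Schwarz inequality now yields
$$\Big|\int FK_d\eta\Big|\lesssim\varepsilon\Big(\int F^2K_dw\Big)^{1/2}+\varepsilon^2.$$
Apply this bound to $F^2$ with $a=1$, and use $w=2q+(q'-q)$. It follows that $\int F^2K_dw\lesssim\int F^2K_dq+\varepsilon^2$, which completes the proof. ∎

**Lemma 5.** *There is a $c>0$ such that, for all $\theta$ and all unimodal $q$,*
$$\int\pi|f_{\theta,q}-f_0|\ge c\min(|\theta-\theta_0|,1).$$

*Proof.* Otherwise, there are densities $f_k=f_{\theta_k,q_k}$ with $\theta_k\neq\theta_0$ for which the ratio of $\int\pi|f_k-f_0|$ to $\min(|\theta_k-\theta_0|,1)$ tends to zero. We pass to subsequences freely. Then $f_k\to f_0$ on a set $E$ of full measure in $\{\pi>0\}$.

We first show that $\theta_k\to\theta_0$. Let $\xi_k=e^{2S_{\theta_k}}$ and $\xi_0=e^{2S_{\theta_0}}$. Divide the polynomial $\xi_k-\xi_k(0)$ by the norm of its coefficient vector. The result converges to a nonconstant polynomial $\xi$ of degree at most two. By unimodality, $f_0(x)>f_0(x')$ implies $\xi(x)\le\xi(x')$ for $x,x'\in E$.

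Consider a density point of $E$ at which the true generator has a negative derivative. There $\nabla\xi$ is a nonnegative multiple of $\nabla\xi_0$, since otherwise an open cone of directions would violate the preceding implication. By POS, such points form a set of positive measure. The $2\times2$ minors of $(\nabla\xi,\nabla\xi_0)$ are polynomials, so they vanish identically. Hence $\xi$ is constant on the ellipsoids of $\xi_0$, and $\xi=a\xi_0+b$ with $a>0$. Since all shape matrices have determinant one, $\theta_k\to\theta_0$.

Now let $(\theta_k-\theta_0)/|\theta_k-\theta_0|\to e$. For a continuous $\chi$ with compact support and a polynomial $u$ of degree at most two, put
$$\zeta_\theta=\chi(S_\theta)\{u(U_\theta)\,\bar\pi_\theta(S_\theta)-m_\theta^u(S_\theta)\}.$$
Then $\int\pi\zeta_\theta f_{\theta,q}=0$ for every $q$. Consequently,
$$\int\pi\zeta_{\theta_k}(f_{\theta_k,q_0}-f_0)=\int\pi\zeta_{\theta_k}(f_k-f_0)=o(|\theta_k-\theta_0|).$$
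By Lemma 1, $\zeta_{\theta_k}\to\zeta_{\theta_0}$ boundedly a.e. Differentiability in quadratic mean gives $\int\pi\zeta_{\theta_0}e^\top\ell f_0=0$.

Thus, on $Q_0$-almost every ellipsoid, $e^\top\ell$ is uncorrelated with all quadratic polynomials under the weight $\pi$. It is itself such a polynomial, so it is constant where $\pi>0$. This contradicts (N). ∎

### A.4. Proof of Proposition 3

**The estimator $\tilde\theta$.** Monotone functions from $[0,1]$ to $[0,1]$ have $L^2$-entropy at most $C/\delta$ at radius $\delta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). The variation bound for $\sqrt q$ therefore gives $\log|\Theta_n\times\mathcal Q_n''|\lesssim n^{1/3}$.

Put $a=n^{-1/3}$, and choose a candidate $f^*$ with $D_H(f^*,f_0)\le Ca$. For every candidate $f$, let
$$t_f=\frac{\bar f-\bar f^*}{\bar f+\bar f^*},\qquad D_f^2=\int\frac{(\bar f-\bar f^*)^2}{\bar f+\bar f^*}\,d\nu.$$
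Then $P_{f^*}t_f=-D_f^2/2$ and $P_{f^*}t_f^2\le D_f^2$. By (1) and Lemma 3(a),
$$|P_nt_f+D_f^2/2|\lesssim aD_f+a^2.$$
The criterion is thus $\lesssim a^2$ at $f^*$. At the selected $f$, it is at least $-P_nt_f$. Hence $D_f\lesssim a$, and so $\int\pi|f-f_0|\lesssim a$. Lemma 5 gives the rate of $\tilde\theta$.

**The defect.** Fix $\theta$ as in the proposition. Write $\hat q=\hat q_\theta$, $\hat A=\hat A_\theta$, and $P_\theta=P_{f_{\theta,q_0}}$.

By Lemmas 2 and 3(b), $|(P_nF)^{1/2}-(PF)^{1/2}|\lesssim n^{-1/2}$ for all $F=A_{f_{\theta,q}}1_I$ with unimodal $q$. Moreover, $P_{f_{\theta,q}}F=Q(I)$. By (1), we get $D_n(\theta,q^*)\lesssim\varepsilon$, and hence $D_n(\theta,\hat q)\lesssim\varepsilon$. Using (1) once more, the probability measure $Q^+(I)=P_\theta\hat A1_I$ satisfies
$$D_I(Q^+,\hat Q)\lesssim\varepsilon.$$

**Stability.** We show that this bound implies $D_I(Q_0,\hat Q)\lesssim\varepsilon$. Let $\rho_d(t)$ be the sum, over $|r|=d$, of the averages of $\pi_r$ on $\{T_\theta=t\}$. These functions are bounded, and MAR gives $\bar\pi_\theta+\sum_{d<m}K_d^*\rho_d=1$. With $z_d=K_dq_0/K_d\hat q-1$, the density of $Q^+$ satisfies
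$$q^+-\hat q=\bar\pi_\theta(q_0-\hat q)+\hat q\sum_{d<m}K_d^*(\rho_dz_d).$$
Put $\Lambda=4/c_0$, $y_d=\min(z_d,\Lambda)$, and
$$G=\sum_dK_d^*(\rho_dy_d)\in[-1,\Lambda],\qquad G'=\sum_dK_d^*\{\rho_d(z_d-y_d)\}\ge0.$$
Let $a=1/\max(\bar\pi_\theta,c_0/2)$ and $\eta=a(q^+-\hat q)$. Then
$$q_0-\hat q=\eta-a\hat q\,(G+G')+e,\qquad e=(1-a\bar\pi_\theta)(q_0-\hat q).\tag{4}$$
By Lemma 1, $a$ is Hölder continuous of order $\frac12$, and $e$ is supported in $s\le\log(C\varepsilon)$. The lower-tail bounds for $q_0$ and $\hat q$ give $\int|e|\lesssim\varepsilon^2$.

Define
$$D=\int G\,(q_0-\hat q)=\sum_d\int\rho_d\,y_dz_d\,K_d\hat q.$$
Since $y_dz_d\ge y_d^2$ and $y_dz_d\ge\Lambda(z_d-y_d)$, we have
$$\sum_d\int\rho_dy_d^2K_d\hat q\le D,\qquad \int\hat qG'\le D/\Lambda.$$
Multiply (4) by $G$ and integrate. As $G\ge-1$ and $1\le a\le2/c_0$, the term $-\int a\hat qGG'$ is at most $D/2$. Lemma 4 therefore gives
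$$\frac D2+\int\hat qG^2\le\sum_d\int\rho_dy_dK_d\eta+\int Ge\lesssim\varepsilon D^{1/2}+\varepsilon^2.$$
Hence $D$, $\int\hat qG^2$, and $\int\hat qG'$ are all $\lesssim\varepsilon^2$. Integrating (4) over $I$ and using Lemma 4 again, we obtain
$$|Q_0(I)-\hat Q(I)|\lesssim\varepsilon\hat Q(I)^{1/2}+\varepsilon^2.$$
This is the required bound on $D_I$.

**The Hellinger distance.** Divide $[-L,L]$ into $O(N)$ intervals, each of length $\lesssim1/N$, in whose interiors $\sqrt{q_0}$ and $\sqrt{\hat q}$ oscillate by $\lesssim1/N$. On such an interval $I$, compare each root density with its root mean square. This gives $D_H(\hat q,q_0)^2\lesssim N\varepsilon^2+N^{-2}$. Take $N=\lceil\varepsilon^{-2/3}\rceil$. ∎

### A.5. Proof of Theorem 1

All bounds below are uniform over $\theta\in\Theta_n$ with $|\theta-\theta_0|\le2n^{-3/10}$. We keep the preceding notation and put
$$A_\theta=A_{f_{\theta,q_0}},\qquad \hat f=f_{\theta,\hat q},\qquad \hat P=P_{\hat f},\qquad \gamma=\varepsilon^{2/3}.$$
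An unmarked norm is that of $L^2(Q_0)$. Note that $\gamma\lesssim n^{-1/5}$ and $\gamma\Delta^{-1/2}\lesssim n^{-1/40}$.

**Step 1: The bulk.** By Proposition 3, the $Q_0$-mass to the right of $\mathcal B$ lies in $[1/(2M),2/M]$. The mass to its left is at most $1/M$. There are only polynomially many possible bulks with these properties, and our bounds hold for all of them.

The moment condition places the right endpoint below $C\log M$. It also yields a point between that endpoint and $C\log M$ at which $q_0\ge M^{-2}$. By unimodality, $q_0\ge M^{-C}$ on $\mathcal B$. By Lemma 1, $\bar\pi_\theta\ge c_0/2$ there. Hence every step function $\beta$ satisfies
$$\|\beta\|_\infty\preceq\Delta^{-1/2}\|\beta\|,\qquad \sum_{\text{cells }I}|\beta_I|+\|\beta\|_V\preceq\Delta^{-1}\|\beta\|,\qquad \tfrac{c_0}2\|\beta\|^2\le\|A_\theta\beta\|_{P_\theta}^2\le\|\beta\|^2.\tag{5}$$

Call $h=1_J(S_{\theta_0})u(U_{\theta_0})$ *basic* if $u$ is a monomial of degree at most two, and put $h_\theta=1_{J\cap\mathcal B}(S_\theta)u(U_\theta)$. There are $\lesssim1$ basic functions. The estimated score $\hat h_\theta$ is a linear combination of the $h_\theta$ with coefficients $\lesssim1$.

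In Steps 2–5 we fix one basic $h$. We write $\hat b$ and $\Psi_n(\theta;h)$ for the quantities of Section 4.2 with $h_\theta$ in place of $\hat h_\theta$.

**Step 2: Population least squares.** Let the step function $b_\theta$ minimize $\|A_\theta(h_\theta-b)\|_{P_\theta}$. Put $v=h_\theta-b_\theta$, $\psi=A_\theta v$, and
$$r(s)=\int\psi\,dP_{\theta,s}=1_{J\cap\mathcal B}(s)\,m_\theta^u(s)-b_\theta(s)\,\bar\pi_\theta(s)+\Gamma_\theta\psi(s).$$
The normal equations state that
$$\int_Irq_0=0\qquad\text{for every cell }I\subset\mathcal B.\tag{6}$$
Thus $\|b_\theta\|_\infty\le C(1+\sup_{\mathcal B}|\Gamma_\theta\psi|)$. We also have $\|\Gamma_\theta\psi\|\le\|\psi\|_{P_\theta}\le1$.

Average $\Gamma_\theta\psi$ over subintervals of $\mathcal B$ of length $l\le1$. Lemma 1 gives
$$\sup_{\mathcal B}|\Gamma_\theta\psi|\le Cl^{1/2}(1+\|b_\theta\|_\infty)+M^Cl^{-1/2}.$$
Choosing a small fixed $l$ shows that $\|b_\theta\|_\infty\preceq1$.

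By Lemma 1 and (6), neighboring values of $b_\theta$ differ by $\preceq\Delta^{1/2}$, except at the endpoints of $J$ and $\mathcal B$. Likewise, $r$ oscillates by $\preceq\Delta^{1/2}$ on each cell of $\mathcal B$. Hence
$$\|v\|_\infty\preceq1,\qquad \|b_\theta\|_V\preceq\Delta^{-1/2},\qquad \sup_{\mathcal B}|r|\preceq\Delta^{1/2}.\tag{7}$$

**Step 3: Comparison with the projection at $\theta_0$.** Define
$$b^N=\sum_{j<N}(1-B_0)^jBh,\qquad \Pi_Nh=A(h-b^N).$$
Consider the norm that adds the supremum norm and the Hölder-$\frac12$ constants on $J$ and on the two adjacent half-lines. Since $B_0b=\bar\pi_{\theta_0}b+\Gamma_{\theta_0}Ab$, Lemma 1 bounds $1-B_0$ in this norm by some $C_1\ge2$. It also bounds the norm of $Bh$.

Choose $N=\lfloor\log M/(4\log C_1)\rfloor$. Then $b^N$ has norm at most $CM^{1/4}$. Moreover, for some fixed $\delta\in(0,\frac14]$,
$$\|B(h-b^N)\|=\|(1-B_0)^NBh\|\le(1-c_0)^N\le CM^{-\delta}.$$

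Replace $b^N$ on each interval $(j/M,(j+1)/M]$ by its midpoint value, and set it to zero outside $\mathcal B$. This gives a step function $b^\sharp$. Put $v^\sharp_\theta=h_\theta-b^\sharp(S_\theta)$. Then
$$\|v_\theta^\sharp\|_\infty\le CM^{1/4},\qquad \|v^\sharp_{\theta_0}-(h-b^N)\|_{L^2(f_0)}\le CM^{-1/4}.$$
Near the bulk, replacing $\theta_0$ by $\theta$ changes $S$ and $U$ by at most $CM\varepsilon$. There are $\preceq1$ jumps, and $q_0$ is bounded. Thus $\|v_\theta^\sharp-v_{\theta_0}^\sharp\|_{L^2(f_0)}\preceq\varepsilon^{1/2}$. By (1) and (2),
$$\|A_\theta v^\sharp_\theta-Av^\sharp_{\theta_0}\|_{P_\theta}\preceq\varepsilon^{1/2}.$$

Let $r^\sharp(s)=\int A_\theta v_\theta^\sharp\,dP_{\theta,s}$. On incomplete patterns, replace the integrand by $Av^\sharp_{\theta_0}$, using Jensen's inequality. Then apply Lemma 1 to both the complete and the incomplete part. This gives $\|1_{\mathcal B}(r^\sharp-Bv^\sharp_{\theta_0})\|\preceq\varepsilon^{1/2}$, and so $\|1_{\mathcal B}r^\sharp\|\lesssim M^{-\delta}$.

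For $\beta=b_\theta-b^\sharp$, the normal equations give $\|A_\theta\beta\|_{P_\theta}^2=\int r^\sharp\beta q_0$. By (5), $\|\beta\|\lesssim M^{-\delta}$. Since $\psi=A_\theta v_\theta^\sharp-A_\theta\beta$ and $Q_0(\mathcal B^c)\le3/M$, we conclude that
$$\|\psi-\Pi_Nh\|_P\lesssim M^{-\delta},\qquad \mathrm E_{\theta,q_0}\{\psi(Z)^2\,1(S_\theta\notin\mathcal B)\}\lesssim M^{-2\delta}.\tag{8}$$

**Step 4: Empirical least squares.** Let $\beta$ be any step function. By (1), (2), and (5), the norms of $\hat A\beta$ under $P$ and $P_\theta$ differ from $\|A_\theta\beta\|_{P_\theta}$ by $\preceq n^{-1/40}\|\beta\|$. By Lemma 2 and (5), $(\hat A\beta)^2$ has $V$-norm $\preceq\Delta^{-3/2}\|\beta\|^2$. As $n\Delta^{3/2}$ grows polynomially, Lemma 3(b) gives
$$P_n(\hat A\beta)^2\ge\tfrac{c_0}4\|\beta\|^2.\tag{9}$$
In particular, $\hat b$ is unique and depends linearly on $h_\theta$.

In the representation of Lemma 2, the radial factors of $\hat Av\cdot\hat A\beta$ have $V$-norm $\preceq\Delta^{-1}\|\beta\|$ and $L^1(P)$-norm $\preceq\|\beta\|$. Therefore
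$$|(P_n-P)[\hat Av\,\hat A\beta]|\preceq(n\Delta)^{-1/2}\|\beta\|.$$
Next, replace $P$ by $P_\theta$ using (1). Replace $\hat Av$ by $A_\theta v$ using the first bound in (2), and $\hat A\beta$ by $A_\theta\beta$ using the second. This gives
$$\big|P[\hat Av\,\hat A\beta]-P_\theta[A_\theta v\,A_\theta\beta]\big|\preceq\gamma\|\beta\|+\gamma^2\|\beta\|_\infty\preceq\gamma\|\beta\|.$$
The second term on the left is zero by the definition of $b_\theta$.

Now take $\beta=\hat b-b_\theta$. The empirical normal equations give $P_n(\hat A\beta)^2=P_n[\hat Av\,\hat A\beta]$. By (9) and (5),
$$\|\hat b-b_\theta\|\preceq n^{-1/5},\qquad \|\hat b-b_\theta\|_\infty\preceq n^{-1/40}.\tag{10}$$
For each cell $I$, the bound on the defect and $\hat q\le m$ give $|P_n\hat A1_I-\hat Q(I)|\lesssim\varepsilon\Delta^{1/2}$. By (5) and (10), replacing $\hat b$ by $b_\theta$ therefore changes $\Psi_n(\theta;h)$ by
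$$\preceq\varepsilon\Delta^{-1/2}n^{-1/5}\preceq n^{-1/40}\varepsilon.$$

**Step 5: Expansion.** After this replacement, the estimating function equals $(P_n-\hat P)\hat Av$. We have the exact decomposition
$$(P_n-\hat P)\hat Av=(P_n-P)\psi+(P-P_\theta)\psi+\int r\,(q_0-\hat q)+(P_n-P)(\hat Av-\psi)+(P-\hat P)(\hat Av-\psi).$$
By (1) and (2), the last term is $\preceq\gamma^2\lesssim n^{-1/10}\varepsilon$.

Consider the fourth term. By Lemma 2, (2), and (7), its radial factors have $V$-norm $\preceq\Delta^{-1/2}$ and $L^1(P)$-norm $\preceq\gamma$. By Lemma 3(b), it is $\preceq n^{-1/2-1/80}$.

Split the third term into the bulk and the two tails. The ratio $\hat q/q_0$ has total variation $\preceq1$ on $\mathcal B$. By (6), we may subtract a constant from this ratio on each cell. Then (7) gives
$$\Big|\int_{\mathcal B}r\,(q_0-\hat q)\Big|\le m\Delta\sup_{\mathcal B}|r|\sum_{\text{cells }I\subset\mathcal B}\operatorname{osc}_I\frac{\hat q}{q_0}\preceq\Delta^{3/2}\le n^{-1/40}\varepsilon.$$
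On a tail half-line $I$, we have $r=\sum_dK_d^*F_d$. Here $F_d(t)$ is the sum, over patterns of size $d$, of the averages of $\psi$ times the pattern probability on $\{T_\theta=t\}$. Jensen's inequality and (8) give
$$\int F_d^2\,K_d(q_01_I)\lesssim M^{-2\delta},\qquad \|F_d\|_\infty\preceq1.$$
Apply Lemma 4 to $q_01_I$ and $\hat q1_I$. It yields $|\int_Ir(q_0-\hat q)|\lesssim M^{-\delta}\varepsilon+M^C\varepsilon^2$.

Finally, the functions $\psi-\Pi_Nh$ belong to a deterministic family of polynomial size. By (8) and Lemma 3(a), $|(P_n-P)(\psi-\Pi_Nh)|\lesssim M^{-\delta}n^{-1/2}$. Altogether,
$$\big|\Psi_n(\theta;h)-(P_n-P)\Pi_Nh-(P-P_\theta)\psi\big|\lesssim M^{-\delta}\varepsilon.\tag{11}$$

**Step 6: The estimated score.** For $l=n^{-1/3}$, unimodality gives
$$e^{-ml}\,\tilde Q([t,t+l])/l\le\tilde q(t)\le e^{ml}\,\tilde Q([t-l,t])/l.$$
Proposition 3 and the Hölder continuity of $q_0$ imply $\|\tilde q-q_0\|_\infty\lesssim n^{-1/6}$. Hence the coefficients of $\hat h_\theta$ are within $\lesssim n^{-1/6}$ of those of the deterministic function
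$$h_n=\sum_J\frac{Q_0(J)}{Q_0(J)+1/\log n}\,\mathrm E\{\varphi(S)\mid S\in J\}\,1_J(S)\,\omega_{\theta_0}(t_J,U).$$
For each basic $h$, we have $\|\Pi_Nh\|_\infty\preceq1$ and $|(P_n-P)\Pi_Nh|\preceq n^{-1/2}$. Summing (8) and (11) over the basic functions therefore gives
$$\Psi_n(\theta)=(P_n-P)\Pi_Nh_n+(P-P_\theta)\psi_\theta+o_p(\varepsilon),\tag{12}$$
where $\|\psi_\theta\|_\infty\preceq1$ and $\|\psi_\theta-\Pi_Nh_n\|_P=o_p(1)$.

Put $\tau=2$ for independent data. Otherwise, take $\tau>2$ close to $2$. The operator $1-B_0$ has norm at most $1-c_0$ on $L^2$ and at most $2$ on $L^\infty$. By Riesz–Thorin interpolation, its norm on $L^\tau$ is below one. Hence $\Pi_N$ converges in operator norm on $L^\tau$ to $A(1-B_0^{-1}B)$.

The number of intervals $J$ is $o(\log n)$, so the first factor in $h_n$ tends to one in $Q_0$-probability. The dyadic martingale convergence theorem, applied to $\varphi(S)$ and $e^{-S}\varphi(S)$, gives $h_n\to\ell$ in $L^\tau(f_0)$. Thus $\Pi_Nh_n\to\psi^*$ in $L^\tau(P)$.

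In the dependent case, Davydov's (1968) inequality bounds the covariance of $F(Z_0)$ and $F(Z_k)$ by $C\alpha(k)^{1-2/\tau}\|F\|_{L^\tau(P)}^2$. In both cases, it follows that
$$(P_n-P)\Pi_Nh_n=P_n\psi^*+o_p(n^{-1/2}).$$

**Step 7: Conclusion.** Write
$$f_{\theta,q_0}-f_0=2\sqrt{f_0}\big(\sqrt{f_{\theta,q_0}}-\sqrt{f_0}\big)+\big(\sqrt{f_{\theta,q_0}}-\sqrt{f_0}\big)^2.$$
The square contributes $\preceq\varepsilon^2$ to $(P-P_\theta)\psi_\theta$. Differentiability in quadratic mean, $\|\psi_\theta-\psi^*\|_P=o_p(1)$, and Proposition 2 turn (12) into
$$\Psi_n(\theta)=P_n\psi^*-\mathcal H(\theta-\theta_0)+o_p\big(n^{-1/2}+|\theta-\theta_0|\big),\tag{13}$$
uniformly in $\theta$.

A grid point nearest to $\theta_0+\mathcal H^{-1}P_n\psi^*$ belongs to the search region with probability tending to one. By (13), $\Psi_n=o_p(n^{-1/2})$ at this point, and hence also at $\hat\theta$. Since $\mathcal H$ is invertible, (13) first gives $\hat\theta-\theta_0=O_p(n^{-1/2})$ and then the asserted linear expansion.

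The central limit theorem of Ibragimov (1962) holds for centered stationary sequences with a finite moment of order $\tau>2$ and $\sum_k\alpha(k)^{1-2/\tau}<\infty$. It gives the limit law in the dependent case. For independent data, the classical central limit theorem applies with $\mathcal F=\mathcal H$. An estimator that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). By Proposition 2, this applies to $\hat\theta$.

It remains to consider the estimator of $\mathcal H$. By (10), we may replace $\hat b$ by $b_\theta$ for each basic function. The radial factors of products of two functions $\hat Av$ have $V$-norm $\preceq\Delta^{-1/2}$. Lemma 3(b) thus allows us to replace $P_n$ by $P$, and (1) and (2) allow us to replace $\hat A$ by $A_\theta$. All these errors are polynomially small. Since $\|\psi_\theta-\psi^*\|_P=o_p(1)$ uniformly, $P_n\hat\psi_{\hat\theta}\hat\psi_{\hat\theta}^\top\to\mathcal H$ in probability. ∎
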